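\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\vspace{1ex}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lap}{\mathbf{L}}
\newcommand{\one}{\mathbf{1}}

\title{Decentralized Langevin Dynamics with\\ Network-Independent Step-Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diminishing step-size lets decentralized Langevin dynamics run without knowledge of the network. We determine what this costs when the local potentials are smooth with curvature at least $-\ell<0$, their mean is $\mu$-strongly convex, and the dimension is at least two. Let $\kappa=1+\ell/\mu$, let $\chi$ be the inverse spectral gap, and fix the accuracy. We prove that 1) the schedule $1/(1+t)$ has worst-case sampling time $\chi^{\kappa+o(1)}$, 2) another network-independent schedule has time $\chi\exp((1+o(1))\sqrt{8\log\kappa\log\chi})$, and no predetermined schedule achieves a constant below $8$ for all large $\chi$, and 3) on cycles of unknown length $m$, when gossip is replaced by any local zero-sum correction, the corresponding optimum is $m\exp((1+o(1))\sqrt{2\log\kappa\log m})$ rounds. In discrete time the steps are assumed to tend to zero and to stay below half the inverse smoothness constant.
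\end{abstract}

\section{Introduction}
Suppose that $m\ge2$ agents wish to sample from
\[
\pi(dx)\propto e^{-U(x)/\sigma}dx,\qquad U=\sum_{i=1}^m u_i,\qquad x\in\mathbb{R}^d,
\]
where $u_i$ is known to agent $i$ alone. They communicate over a connected graph with a symmetric, nonnegative, doubly stochastic weight matrix $\mathbf{W}$. The Laplacian $\Lap=\mathbf{I}-\mathbf{W}$ is taken to have spectrum in $[0,1]$, and $\beta$ is its least positive eigenvalue. The constants in the following assumption are fixed throughout.

\begin{assumption}\label{as:pot}
We have $d\ge2$, $\mu,\ell,\sigma>0$ and $L\ge2\mu+\ell$. Each $u_i$ is $C^2$, with $-\ell I\preceq\nabla^2u_i\preceq LI$ and $\|\nabla u_i(0)\|\le L$. The sum satisfies $\nabla^2U\succeq m\mu I$.
\end{assumption}
We write
\[
\kappa=1+\ell/\mu .
\]

Stack the agents' states as $X=(X^{(1)},\dots,X^{(m)})$, let $\Lap$ act blockwise, and put $U_v(X)=\sum_iu_i(X^{(i)})$. Kungurtsev~\cite{K} studied the equation
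\begin{equation}\label{eq:sde}
dX_t=-\Lap X_t\,dt-\alpha(t)\nabla U_v(X_t)\,dt+\sqrt{2\sigma\alpha(t)}\,dB_t
\end{equation}
with $\alpha(t)=1/(1+t)$, and its Euler--Maruyama scheme
\begin{equation}\label{eq:euler}
X_{k+1}=(\mathbf{I}-h\Lap)X_k-\gamma_k\nabla U_v(X_k)+\sqrt{2\sigma\gamma_k}\,Z_{k+1}.
\end{equation}
The $Z_k$ are independent standard Gaussian vectors. We take $X_0=0$, fix $h\in(0,1/2]$, and set
\[
S(t)=\int_0^t\alpha(s)\,ds,\qquad S_k=S(kh),\qquad\gamma_k=S_{k+1}-S_k .
\]
A subscript $k$ refers to time $kh$. We allow general schedules, monotone or not.

\begin{assumption}\label{as:step}
The schedule $\alpha\ge0$ is deterministic, measurable and locally bounded, and $S(t)\to\infty$. For~\eqref{eq:euler} we also require $\gamma_k\le1/(2L)$ and $\gamma_k\to0$.
\end{assumption}
Both assumptions are in force in all statements below.

Let $\bar X=\frac1m\sum_iX^{(i)}$, $PX=\one\otimes\bar X$ and $\check X=X-PX$. Gossip does not move the average, so
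\begin{equation}\label{eq:avg}
\bar X_{k+1}=\bar X_k-\frac{\gamma_k}{m}\sum_{i=1}^m\nabla u_i(X^{(i)}_k)+\sqrt{2\sigma\gamma_k}\,\bar Z_{k+1}.
\end{equation}
Let $\nu_t$ be the law of $\bar X_t$ and $W_2$ the quadratic Wasserstein distance. The consensus error and the total error are
\[
D(t)=\tfrac1m\E\|\check X_t\|^2,\qquad \mathcal{E}(t)=\big(W_2^2(\nu_t,\pi)+D(t)\big)^{1/2}.
\]
Fix any $\epsilon>0$. The \emph{sampling time} $T(\chi)$ of a schedule is the infimum of those $T$ for which $\mathcal{E}(t)\le\epsilon$ at all times $t\ge T$, for all networks with $\beta\ge1/\chi$ and all potentials.

The schedule in~\cite{K} makes no reference to the network, but the bound on the consensus time in~\cite[Theorem 2.1]{K} contains a factor of order $e^{2L^2\chi}$. We ask how far this dependence can be reduced while the schedule remains independent of the network. For both~\eqref{eq:sde} and~\eqref{eq:euler}, with $\epsilon$ fixed and $\chi\to\infty$, we obtain the following.
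\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\hline
$\alpha(t)$ for large $t$ & $D(t)$ on a fixed network & $T(\chi)$\\
\hline
$1/t$ & $O(1/t)$ & $\chi^{\kappa+o(1)}$\\
$(\log t)^{p-1}/t$, $p\ge1$ & $O((\log t)^{p-1}/t)$ & $\chi^{\kappa^{1/p}+o(1)}$\\
$e^{\sqrt{2\log\kappa\log t}}/t$ & at most $t^{-1+o(1)}$ & $\chi\, e^{(1+o(1))\sqrt{8\log\kappa\log\chi}}$\\
\hline
\end{tabular}
\end{center}
Theorem~\ref{th:lower} shows that the last row is optimal among all schedules, and that each other row is optimal among schedules with its consensus rate. These lower bounds hold along a sequence $\chi\to\infty$. A schedule tuned to $\chi$ needs only time $O(\chi)$, so the cost of not knowing $\chi$ exceeds every power of $\log\chi$.

The table also bears on~\cite[Theorem 2.2]{K}, whose consensus rate falls short of $k^{-1/2}$ by an arbitrarily small power. This loss can be removed, but a schedule that removes it has network exponent at least $\kappa$ rather than $1$. Section~\ref{sec:prot} shows that on cycles similar obstructions remain for gradient tracking, EXTRA, and every other local zero-sum correction.

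\subsection{Previous Work}
The dissimilarity condition printed in~\cite{K}, namely $\|\nabla u_i(x)-\nabla u_j(y)\|\le G\|x-y\|$, forces all local gradients to coincide. Assumption~\ref{as:pot} keeps smoothness and strong convexity of the sum, and lets the agents differ. Our lower bounds on sampling time use this freedom: some agents hold nonconvex potentials.

Later analyses of decentralized Langevin methods~\cite{GGHZ}, including the EXTRA and gradient tracking variants~\cite{GIWZ,BGKZZ}, take every $u_i$ to be strongly convex. The paper~\cite{PBGG} allows nonconvexity, but assumes a bound on gradient disagreement along the trajectory.

The closest work is that of Choi and Kim~\cite{CK}, refined in~\cite{C}. They treat decentralized gradient descent for a strongly convex sum of nonconvex costs, with an initial step of order $\beta$. They also give a two-agent example that diverges for larger constant steps. We use the same instability, and determine how long recovery from it takes. In centralized optimization, transient growth under untuned steps is studied in~\cite{MB,YLFH}, and lower bounds over all infinite schedules appear in~\cite{TFZH}. The parameter-free decentralized method of~\cite{LCMH} normalizes its steps, and so lies outside our classes. We know of no earlier lower bound on the cost of network independence that covers all schedules.

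The coupling in Lemma~\ref{lem:couple} is standard, as in~\cite{DK}. Section~\ref{sec:prot} uses the finite speed of information in the manner of~\cite{Lin,SBBLM}.

\section{Consensus}
Constants $c,C>0$ may depend on $d,\mu,\ell,L,\sigma,\epsilon$ and on auxiliary parameters $\delta,\eta,\kappa'$. They do not depend on the network, the potentials or time. The Euler scheme converges in $L^2$ at each fixed time as $h\to0$, so an estimate for~\eqref{eq:euler} that is uniform in $h$ also holds for~\eqref{eq:sde}. We often use that $\sum_{k<N}\gamma_ke^{-r(S_N-S_k)}\le1/r$ for $r>0$.

We first couple the iterates to an exact sample. Realize $\sqrt{\gamma_k}Z^{(i)}_{k+1}$ as the increment over $[S_k,S_{k+1}]$ of a Brownian motion $B^{(i)}$. Let
\[
dY(r)=-\tfrac1m\nabla U(Y(r))\,dr+\sqrt{2\sigma}\,d\bar B(r),\qquad Y(0)\sim\pi,
\]
and put $Y_k=Y(S_k)$, which has law $\pi$. The minimizer $x^*$ of $U$ satisfies $\|x^*\|\le L/\mu$, and integration by parts gives $\E\|Y_k-x^*\|^2\le\sigma d/(m\mu)$. Hence $\E\|Y_k\|^2\le C$ and $\E\|\nabla u_i(Y_k)\|^2\le C$. It follows that $\E\|Y(r)-Y_k\|^2\le C\gamma_k$ on $[S_k,S_{k+1}]$, and therefore
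\begin{equation}\label{eq:Y}
Y_{k+1}=Y_k-\frac{\gamma_k}{m}\nabla U(Y_k)+\sqrt{2\sigma\gamma_k}\,\bar Z_{k+1}-\rho_k,\qquad\E\|\rho_k\|^2\le C\gamma_k^3 .
\end{equation}

\begin{lemma}\label{lem:couple}
For any square-integrable process satisfying~\eqref{eq:avg}, the quantity $r_k=(\E\|\bar X_k-Y_k\|^2)^{1/2}\ge W_2(\nu_k,\pi)$ obeys
\[
r_{k+1}\le e^{-\mu\gamma_k}r_k+C\gamma_k\big(\sqrt{D_k}+\sqrt{\gamma_k}\big).
\]
\end{lemma}
\begin{proof}
Subtract~\eqref{eq:Y} from~\eqref{eq:avg}. The map $x\mapsto x-\frac{\gamma_k}{m}\nabla U(x)$ is $(1-\mu\gamma_k)$-Lipschitz. Replacing each $X_k^{(i)}$ by $\bar X_k$ changes the mean gradient by at most $L\|\check X_k\|/\sqrt m$. The triangle inequality in $L^2$ finishes the proof.
\end{proof}

The error may grow until the step-size falls to the order of the gap. The next theorem bounds the time needed to undo this growth.

\begin{theorem}\label{th:cons}
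Let $\alpha$ be nonincreasing, with $\int_0^\infty\alpha^2\le A<\infty$. Let $\delta\in(0,\mu)$ and $c_\delta=\delta/(13L^2+1)$. Suppose that $\beta\ge1/\chi$ and that $\tau\le s$ satisfy
\[
\chi\alpha(\tau)\le c_\delta,\qquad(\mu-\delta)S(s)\ge(\mu+\ell)S(\tau).
\]
Then, for~\eqref{eq:sde} and~\eqref{eq:euler} and all times $t\ge2s$,
\begin{align*}
D(t)&\le C\big(e^{-s/\chi}+\chi\alpha(s)\big),\\
\mathcal{E}(t)^2&\le C\big(e^{-s/\chi}+\chi\alpha(s)+e^{-2\mu(S(t)-S(2s))}\big).
\end{align*}
The constant is independent of $h$, and depends on $\alpha$ only through $A$.
\end{theorem}
\begin{proof}
It suffices to treat~\eqref{eq:euler}. Rounding a time up to the grid changes $S$ by at most $1/(2L)$, which affects only the constants. Fix $k$, write $\gamma=\gamma_k$, and set
\[
\Delta=X_k-\one\otimes Y_k,\qquad y=\|(I-P)\Delta\|,\qquad e_k=\tfrac1m\E\|\Delta\|^2=r_k^2+D_k,
\]
\[
G=\nabla U_v(X_k)-\nabla U_v(\one\otimes Y_k),\qquad g=(I-P)\nabla U_v(\one\otimes Y_k).
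\]
With $V=\Delta-h\Lap\Delta-\gamma(G+g)$, equations~\eqref{eq:euler} and~\eqref{eq:Y} give
\[
X_{k+1}-\one\otimes Y_{k+1}=V+\one\otimes\rho_k+\sqrt{2\sigma\gamma}\,(I-P)Z_{k+1}.
\]
The last term is centered, independent of $V$, and orthogonal to $\one\otimes\rho_k$. Young's inequality thus yields $e_{k+1}\le(1+\gamma^2)\frac1m\E\|V\|^2+C\gamma$.

We have $2h^2\|\Lap\Delta\|^2\le h\langle\Delta,\Lap\Delta\rangle$ and $\langle\Delta,\Lap\Delta\rangle\ge\beta y^2$. Expanding the square gives
\[
\|V\|^2\le(1+\delta\gamma+4L^2\gamma^2)\|\Delta\|^2-h\beta y^2-2\gamma\langle\Delta,G\rangle+(\gamma/\delta+4\gamma^2)\|g\|^2,
\]
where $\E\|g\|^2\le Cm$. There are two bounds on the inner product:
\[
\langle\Delta,G\rangle\ge-\ell\|\Delta\|^2,\qquad\langle\Delta,G\rangle\ge\mu\|\Delta\|^2-3L\|\Delta\|y .
\]
The first is immediate. For the second, let $G'=\nabla U_v(PX_k)-\nabla U_v(\one\otimes Y_k)$, and combine $\|G-G'\|\le Ly$, $\|G'\|\le L\|\Delta\|$ and $\langle P\Delta,G'\rangle\ge\mu(\|\Delta\|^2-y^2)$.

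Since $\gamma\le h\alpha(kh)$, we have $6L\gamma\|\Delta\|y\le h\beta y^2+9L^2\chi\alpha(kh)\gamma\|\Delta\|^2$. Altogether,
\[
e_{k+1}\le\exp\Big(\delta\gamma+(4L^2+1)\gamma^2+\gamma\min\{2\ell,\,9L^2\chi\alpha(kh)-2\mu\}\Big)e_k+C\gamma .
\]
Before time $\tau$ use the first entry of the minimum, with $e_0\le C$ and $\sum_k\gamma_k^2\le A$. At time $\tau$ this gives $e_k\le Ce^{2(\ell+\delta)S(\tau)}$. Afterwards $\gamma\le\chi\alpha(kh)\le c_\delta$, so the exponent is at most $-2(\mu-\delta)\gamma$. Hence
\[
e_k\le C+Ce^{2(\mu+\ell)S(\tau)-2(\mu-\delta)S_k}\le 2C\qquad\text{for }kh\ge s .
\]

For such $k$ we conclude that $\E\|\nabla U_v(X_k)\|^2\le Cm$. Apply $I-P$ to~\eqref{eq:euler}, and use $\|z+z'\|^2\le\|z\|^2/(1-h\beta)+\|z'\|^2/(h\beta)$, to get
\[
D_{k+1}\le(1-h\beta)D_k+\frac{C\gamma^2}{h\beta}+2\sigma d\gamma\le(1-h/\chi)D_k+Ch\alpha(s).
\]
Iterating from time $s$ proves the first claim. Lemma~\ref{lem:couple}, iterated from time $2s$, proves the second.
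\end{proof}

If $\chi$ is known, take $\alpha(t)=c_\delta/(\chi+t)$, $\tau=0$, and $s$ a large multiple of $\chi$. The theorem then gives $T(\chi)=O(\chi)$. For the schedules in the table, taking $s=t/2$ on a fixed network gives the middle column.

Conversely, the injected noise makes fast consensus possible only with small steps.

\begin{theorem}\label{th:noise}
Fix a network, let $u_i(x)=\mu\|x\|^2/2$ for all $i$, and consider~\eqref{eq:sde} or~\eqref{eq:euler}. If $D(t)=O((\log t)^{p-1}/t)$ with $p\ge1$, then $S(t)=O(\log^pt)$. If $\alpha(t)=1/(1+t)$, then $D(t)$ is of exact order $1/t$.
\end{theorem}
\begin{proof}
The upper bound in the second claim was just noted. For~\eqref{eq:euler}, the fresh noise alone gives
\begin{equation}\label{eq:fresh}
D_{k+1}\ge2\sigma d\gamma_k(m-1)/m\ge\sigma d\gamma_k,
\end{equation}
and both claims follow. For~\eqref{eq:sde}, It\^o's formula gives $D'\ge-2(1+\mu\alpha)D+\sigma d\alpha$. Once $D\le\sigma d/(4\mu)$, this implies $\sigma d\alpha/2\le D'+2D$, and integration proves the first claim. If $\alpha(t)=1/(1+t)$, then $D'\ge-2(1+\mu)D+\sigma d\alpha$. Integrating over $[t-1,t]$ gives $D(t)\ge\sigma de^{-2(1+\mu)}/(1+t)$ for $t\ge1$.
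\end{proof}

These potentials satisfy the assumptions of~\cite{K} as printed, and $\sigma>0$ is arbitrary. The exponential decay in time asserted in~\cite[Theorem 2.1]{K} therefore does not hold.

\section{Convergence}
We now construct potentials on which the delay in Theorem~\ref{th:cons} occurs. The first coordinate grows at the nonconvex agents. The second coordinate accumulates this growth, and loses it at a rate of only about $\mu$, however the agents communicate.

Let $J$ be a set of at most $m/2$ agents and let $\eta\in(0,\ell/7]$. Put $\mu'=\mu+2\eta$ and $\ell'=\ell-6\eta$, and let $H'(z)=\sqrt{1+z^2}$. Define
\begin{equation}\label{eq:hard}
u_i(x)=\frac{a_i}{2}x_1^2+\frac{\mu'}{2}\sum_{j\ge2}x_j^2-\eta H(x_1+x_2),\qquad
a_i=\begin{cases}-\ell',&i\in J,\\2\mu'+\ell',&i\notin J.\end{cases}
\end{equation}
The Hessian of the last term has norm at most $2\eta$. The mean of the $a_i$ is at least $\mu'$, and $2\mu'+\ell'+2\eta=2\mu+\ell$. Also $\|\nabla u_i(0)\|=\sqrt2\eta$. Thus Assumption~\ref{as:pot} holds.

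Let $v_k,w_k,f_k\in\mathbb{R}^m$ have entries
\[
\E X^{(i)}_{k,1},\qquad\E X^{(i)}_{k,2},\qquad\E H'\big(X^{(i)}_{k,1}+X^{(i)}_{k,2}\big),
\]
and let bars denote their means over $i$. Entrywise, $f_k\ge\max\{\one,v_k+w_k\}$. Finally put
\[
\Pi_k=\prod_{j<k}(1+\ell'\gamma_j),\qquad\psi_k=\frac{\eta}{\ell'}(\Pi_k-1),
\]
so that $\psi_0=0$ and $\psi_{k+1}=(1+\ell'\gamma_k)\psi_k+\eta\gamma_k$. From here on constants may also depend on the schedule and on $h$, except those in~\eqref{eq:memory}.

\begin{lemma}\label{lem:memory}
Consider any square-integrable process that starts at $0$ and satisfies~\eqref{eq:avg} with the potentials~\eqref{eq:hard}. Suppose that $\bar f_k\ge K\Pi_k$ for all $k<n$, where $0<K\le1$. If $N\ge n$ and $S_n\ge1$, then
\begin{equation}\label{eq:memory}
W_2(\nu_N,\pi)+C\ge cK\exp\Big((\mu'+\ell')S_n-\mu'S_N-L^2\sum_{j<N}\gamma_j^2\Big).
\end{equation}
Consequently, given $\kappa'<\kappa$ and $\eta$ small enough in terms of $\kappa'$, the conditions $N\ge n$ and $W_2(\nu_N,\pi)\le\epsilon$ imply
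\[
S_N\ge\kappa'S_n-C\big(1+\log(1/K)\big).
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:avg}, $\bar w_{k+1}=(1-\mu'\gamma_k)\bar w_k+\eta\gamma_k\bar f_k$. Note that
\[
(1-\mu'\gamma_k)(\Pi_k-1)+(\mu'+\ell')\gamma_k\Pi_k=\Pi_{k+1}-1+\mu'\gamma_k .
\]
Induction therefore gives $\bar w_n\ge\eta K(\Pi_n-1)/(\mu'+\ell')$. Since $\bar f_k\ge0$ at later times,
\[
\bar w_N\ge\frac{\eta K}{\mu'+\ell'}(\Pi_n-1)\prod_{n\le j<N}(1-\mu'\gamma_j).
\]
If $S_n\ge1$ then $\Pi_n\ge1+\ell'$, so $\Pi_n-1\ge c\Pi_n$. The mean of $\pi$ has norm at most $C$, so $\bar w_N\le W_2(\nu_N,\pi)+C$. The inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ now yields~\eqref{eq:memory}.

As $\gamma_j\to0$, we have $L^2\sum_{j<N}\gamma_j^2\le\eta S_N+C$. If $W_2(\nu_N,\pi)\le\epsilon$, taking logarithms gives
\[
(\mu+3\eta)S_N\ge(\mu+\ell-4\eta)S_n-\log(1/K)-C .
\]
This proves the last claim when $S_n\ge1$. It is trivial when $S_n<1$.
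\end{proof}

\begin{lemma}\label{lem:key}
For~\eqref{eq:sde} or~\eqref{eq:euler}, any schedule and any $\kappa'<\kappa$, there is $C$ such that
\[
S\big(\max\{t,T(\chi)\}\big)\ge\kappa'S(t)-C(1+t/\chi)\qquad\text{for all }t\ge0,\ \chi\ge2 .
\]
\end{lemma}
\begin{proof}
We may assume $T(\chi)<\infty$. Take the cycle with self-weights $1/2$ and edge weights $1/4$, for which $\beta=\sin^2(\pi/m)$. Let $m\ge4$ be the largest power of two with $\beta\ge1/\chi$. Then $\beta\le4/\chi$.

Set $\varphi_i=\max\{\cos(2\pi i/m),0\}$, and use~\eqref{eq:hard} with $J$ the support of $\varphi$. We have $\varphi\le\one$ and $\bar\varphi\ge\frac1m\sum_i\varphi_i^2=1/4$. As $\varphi$ is the positive part of an eigenvector and $\mathbf{W}\ge0$, we also have $\Lap\varphi\le\beta\varphi$ entrywise.

Taking expectations in~\eqref{eq:euler},
\begin{align*}
v_{k+1}&=\big(\mathbf{I}-h\Lap-\gamma_k\operatorname{diag}(a)\big)v_k+\eta\gamma_kf_k,\\
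w_{k+1}&=\big(\mathbf{I}-h\Lap-\gamma_k\mu'\mathbf{I}\big)w_k+\eta\gamma_kf_k .
\end{align*}
Both matrices have nonnegative entries, because $h\le1/2$ and $\gamma_kL\le1/2$. The first maps $\varphi$ to a vector that is at least $(1-h\beta)(1+\ell'\gamma_k)\varphi$. By induction, $w_k\ge0$ and $v_k\ge(1-h\beta)^k\psi_k\varphi$. For $kh\le t$ it follows that
\[
\bar f_k\ge\max\{1,e^{-2\beta t}\psi_k/4\}\ge\frac{\eta}{8\ell'}e^{-8t/\chi}\,\Pi_k .
\]
Apply Lemma~\ref{lem:memory} with $n=\lfloor t/h\rfloor$ and with $Nh$ the first grid time beyond $\max\{t,T(\chi)\}$. This proves the claim for~\eqref{eq:euler}.

For~\eqref{eq:sde}, fix $T>\max\{t,T(\chi)\}$ and let $h=T/N\to0$ in~\eqref{eq:memory}. The sum of the $\gamma_j^2$ tends to zero. Take logarithms as before, and let $T$ decrease to $\max\{t,T(\chi)\}$.
\end{proof}

Call a schedule \emph{regular} if it is positive, continuous and nonincreasing, and $t\alpha(t)$ is slowly varying. A function $F$ is slowly varying if $F(Kt)/F(t)\to1$ for every $K>0$. Regular schedules are square integrable, since $\alpha(t)=t^{-1+o(1)}$. We recall a form of Karamata's theorem.

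\begin{lemma}\cite[Proposition 1.5.9a]{BGT}\label{lem:kar}
If $t\alpha(t)$ is slowly varying, then $S$ is slowly varying and $t\alpha(t)/S(t)\to0$.
\end{lemma}

\begin{theorem}\label{th:exact}
Let $\alpha$ be regular, and for large $\chi$ let $\tau_\chi$ solve $\alpha(\tau_\chi)=1/\chi$. For~\eqref{eq:sde} and~\eqref{eq:euler},
\[
\lim_{\chi\to\infty}\frac{S(T(\chi))}{S(\tau_\chi)}=\kappa .
\]
In particular, the following hold.
\begin{enumerate}
\item If $\alpha(t)\sim a(\log t)^{p-1}/t$ with $a>0$ and $p\ge1$, then $T(\chi)=\chi^{\kappa^{1/p}+o(1)}$.
\item Let $\alpha_b(t)=e^{b\sqrt{\log(t+t_*)}}/(t+t_*)$, where $b>0$ and $t_*$ is so large that $\alpha_b$ is decreasing and at most $1/(2L)$. For this schedule,
\[
T(\chi)=\chi\exp\Big(\Big(b+\frac{2\log\kappa}{b}+o(1)\Big)\sqrt{\log\chi}\Big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:key} with $t=\tau_\chi$ and $1<\kappa'<\kappa$. By Lemma~\ref{lem:kar}, $\tau_\chi/\chi=\tau_\chi\alpha(\tau_\chi)=o(S(\tau_\chi))$. Hence for large $\chi$ the maximum there is $T(\chi)$, and $S(T(\chi))\ge(\kappa'-o(1))S(\tau_\chi)$.

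For the upper bound, fix $\delta\in(0,\mu)$ and $K>\max\{1,1/c_\delta\}$, and put $\tau=K\tau_\chi$. Then $\chi\alpha(\tau)\to1/K<c_\delta$. Define $s$ by $(\mu-\delta)S(s)=(\mu+\ell)S(\tau)$. Slow variation of $S$ forces $s/\tau_\chi\to\infty$, so $\chi\alpha(s)\to0$. Moreover $s/\chi\ge S(s)-S(\tau_\chi)\to\infty$. For large $\chi$, Theorem~\ref{th:cons} thus gives $\mathcal{E}(t)\le\epsilon$ whenever $S(t)\ge(1+\delta)S(2s)$. Therefore
\[
S(T(\chi))\le(1+\delta)S(2s)=(1+\delta+o(1))\frac{\mu+\ell}{\mu-\delta}S(\tau_\chi).
\]
Letting $\delta\to0$ and $\kappa'\to\kappa$ proves the limit.

In case 1, $S(t)\sim(a/p)\log^pt$ and $\log\tau_\chi\sim\log\chi$, which gives the claim. In case 2, $S(t)\sim(2/b)\sqrt{\log t}\,e^{b\sqrt{\log t}}$. Hence, as $t\to\infty$,
\begin{equation}\label{eq:invert}
S(t')/S(t)\to q>1\quad\text{implies}\quad\sqrt{\log t'}-\sqrt{\log t}\to(\log q)/b .
\end{equation}
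Also $\sqrt{\log\tau_\chi}=\sqrt{\log\chi}+b/2+o(1)$. So $\sqrt{\log T(\chi)}=\sqrt{\log\chi}+b/2+(\log\kappa)/b+o(1)$, and we square.
\end{proof}

The best choice is $b=\sqrt{2\log\kappa}$, which gives the coefficient $\sqrt{8\log\kappa}$. On each fixed network this schedule also gives $\mathcal{E}(t)\le t^{-1/2+o(1)}$, by Theorem~\ref{th:cons} with $s=t/4$. Our main result is that irregular schedules cannot lower the coefficient.

\begin{theorem}\label{th:lower}
For~\eqref{eq:sde} and~\eqref{eq:euler}, every schedule satisfying Assumption~\ref{as:step} has
\[
\limsup_{\chi\to\infty}\frac{\log(T(\chi)/\chi)}{\sqrt{\log\chi}}\ge\sqrt{8\log\kappa}.
\]
If moreover $D(t)=O((\log t)^{p-1}/t)$, with $p\ge1$, on some network with the potentials $u_i=\mu\|x\|^2/2$, then
\[
\limsup_{\chi\to\infty}\frac{\log T(\chi)}{\log\chi}\ge\kappa^{1/p}.
\]
\end{theorem}
\begin{proof}
Suppose the first claim fails. Then there are $b,\lambda>0$, $\kappa'$ and $\chi_0\ge2$ with
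\[
b^2<8\lambda,\qquad e^\lambda<\kappa'<\kappa,\qquad T(\chi)\le\chi e^{b\sqrt{\log\chi}}\quad\text{for }\chi\ge\chi_0 .
\]
Let $C$ be the constant of Lemma~\ref{lem:key}. For $t\ge T(\chi)$ that lemma reads $(\kappa'-1)S(t)\le C(1+t/\chi)$. Since $\chi$ can be arbitrarily large, $S(t)/t\to0$.

Put $Q=2C/(\kappa'-e^\lambda)$ and $\chi(t)=Qt/S(t)$. Choose $t_0>1$ such that $S(t)\ge Q$ and $\chi(t)\ge\chi_0$ for all $t\ge t_0$. For such $t$,
\[
C\big(1+t/\chi(t)\big)\le2CS(t)/Q=(\kappa'-e^\lambda)S(t).
\]
Lemma~\ref{lem:key} then shows that $T(\chi(t))>t$ and $S(T(\chi(t)))\ge e^\lambda S(t)$.

Define $t_{n+1}=T(\chi(t_n))$. Then $S(t_n)\ge Qe^{n\lambda}$, so $\chi(t_n)\le t_ne^{-n\lambda}$. With $y_n=\sqrt{\log t_n}$, the assumed bound on $T$ gives
\[
y_n^2<y_{n+1}^2\le y_n^2-n\lambda+by_n .
\]
Hence $y_n>n\lambda/b$, and
\[
y_{n+1}-y_n\le\frac b2-\frac{n\lambda}{2y_n}.
\]
So $r=\limsup_n y_n/n$ is positive and finite, and
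\[
r\le\limsup_n(y_{n+1}-y_n)\le\frac b2-\frac{\lambda}{2r}.
\]
Thus $b\ge2r+\lambda/r\ge\sqrt{8\lambda}$, a contradiction.

If the second claim fails, then $T(\chi)\le\chi^r$ for all large $\chi$, where $1<r^p<\kappa''<\kappa$ for some $\kappa''$. Lemma~\ref{lem:key} with $t=\chi$ and $\kappa'>\kappa''$ gives $S(\chi^r)\ge\kappa''S(\chi)$ for large $\chi$. Fixing such a $\chi$ and iterating, $S(\chi^{r^n})\ge(\kappa'')^nS(\chi)$. By Theorem~\ref{th:noise} the left side is $O(r^{pn})$, a contradiction.
\end{proof}

\section{General Protocols}\label{sec:prot}
Lemma~\ref{lem:memory} used no property of gossip beyond~\eqref{eq:avg}. We can therefore replace gossip by much more general communication.

Place the agents on an oriented cycle of length $m$. At time $0$, an agent's memory holds its potential and an independent uniform seed in $[0,1]$. At time $k+1$, it holds $Z^{(i)}_{k+1}$ and the time-$k$ memories of the agent and its two neighbors. A \emph{protocol} is an iteration
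\[
X^{(i)}_{k+1}=X^{(i)}_k-\gamma_k\nabla u_i(X^{(i)}_k)+M^{(i)}_k+\sqrt{2\sigma\gamma_k}\,Z^{(i)}_{k+1},\qquad X_0=0,
\]
with the following properties.
\begin{enumerate}
\item The steps are deterministic and independent of $m$ and of the potentials. They satisfy $0\le\gamma_k\le1/(2L)$, $\gamma_k\to0$ and $S_k:=\sum_{j<k}\gamma_j\to\infty$.
\item The correction $M_k^{(i)}$ is a function of $k$ and of the time-$k$ memories of agent $i$ and its neighbors. This function is the same for all $i$ and $m$.
\item The corrections are square integrable and $\sum_iM_k^{(i)}=0$ almost surely. This holds whenever each $u_i$ satisfies the local conditions in Assumption~\ref{as:pot}, whether or not $U$ is convex.
\end{enumerate}
The class contains~\eqref{eq:euler} with fixed cycle weights. It also contains the EXTRA and gradient tracking samplers of~\cite{GIWZ,BGKZZ}, run with such weights, exact gradients and the steps above. Corrections may be nonlinear or random, and messages may be of any size. Every protocol satisfies~\eqref{eq:avg} and~\eqref{eq:fresh}.

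Let $N(m)$ be the first round from which on the total error is at most $\epsilon$, for all potentials on the cycle of length $m$. If the steps could depend on $m$, then $O(m)$ rounds would suffice by Lemma~\ref{lem:couple}: take one gradient step every $m$ rounds, and average exactly in between.

\begin{theorem}\label{th:prot}
Every protocol satisfies
\[
\limsup_{m\to\infty}\frac{\log(N(m)/m)}{\sqrt{\log m}}\ge\sqrt{2\log\kappa},
\]
and some protocol attains equality. If a protocol has $D_k=O(1/k)$ on even one instance, then $\limsup_m\log N(m)/\log m\ge\kappa$.
\end{theorem}
\begin{proof}
For the lower bounds take $m=8n$ and $J=\{1,\dots,4n\}$.

\emph{The sums $S_k$ must grow.} Use the potentials~\eqref{eq:hard}. For $k\le n$, the iterates of agents $n+1,\dots,3n$ depend only on data inside $J$. They thus coincide with the iterates of the run in which $a_i=-\ell'$ for every agent.

In that run all agents have the same law, by rotation invariance. So~\eqref{eq:avg} and $f_k\ge\one$ give $v_k\ge\psi_k\one$ and $w_k\ge0$ there. In the original run these bounds hold at a quarter of the agents, and so
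\[
\bar f_k\ge\max\{1,\psi_k/4\}\ge\frac{\eta}{8\ell'}\Pi_k\qquad\text{for }k\le n .
\]
By Lemma~\ref{lem:memory}, for each $\kappa'<\kappa$,
\begin{equation}\label{eq:grow}
S_N\ge\kappa'S_n-C\qquad\text{for }N\ge\max\{n,N(8n)\}.
\end{equation}
If $D_k=O(1/k)$ on one instance, then $S_k=O(\log k)$ by~\eqref{eq:fresh}. The final paragraph of the proof of Theorem~\ref{th:lower}, with $p=1$ and~\eqref{eq:grow} in place of Lemma~\ref{lem:key}, then proves the last claim.

\emph{They cannot grow fast.} Now take $\eta=0$ in~\eqref{eq:hard}, which still satisfies Assumption~\ref{as:pot}. Let $N\ge\max\{n,N(8n)\}$. Form a second run $X'$ by replacing the noises $Z_j^{(2n)}$, $N-n<j\le N$, with independent copies. Up to time $N$ the two runs differ only inside $J$.

Let $\xi_k$ be the first coordinate of $m(\bar X_k-\bar X'_k)$. Then $\xi_{N-n}=0$, and~\eqref{eq:avg} gives
\[
\E\xi_{k+1}^2=(1+\ell\gamma_k)^2\,\E\xi_k^2+4\sigma\gamma_k\qquad\text{for }N-n\le k<N .
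\]
Thus $\E\xi_N^2\ge(4\sigma/\ell)(e^{\ell(S_N-S_{N-n})/2}-1)$. The two runs have the same law and $W_2(\nu_N,\pi)\le\epsilon$, so $\E\xi_N^2\le Cm^2$. Therefore
\begin{equation}\label{eq:window}
S_N-S_{N-n}\le C\log(8n)\qquad\text{for }N\ge\max\{n,N(8n)\}.
\end{equation}

\emph{The lower bound.} Suppose it fails. Then $N(8n)\le ne^{b\sqrt{\log n}}$ for all large $n$, for some $b,\lambda>0$ with $b^2<2\lambda$ and $e^\lambda<\kappa$. For large $N$, put $n=\lfloor Ne^{-b\sqrt{\log N}}\rfloor$, so that $N(8n)\le N$. Covering $[N,2N]$ by windows of length $n$ and using~\eqref{eq:window} gives $S_{2N}-S_N\le Ce^{b\sqrt{\log N}}\log N$. Summing over dyadic scales,
\[
\log S_N\le(b+o(1))\sqrt{\log N}.
\]
Now start from a large $n_0$ and put $n_{j+1}=\lfloor n_je^{b\sqrt{\log n_j}}\rfloor$. By~\eqref{eq:grow}, $S_{n_j}\ge e^{j\lambda}$. On the other hand, $\sqrt{\log n_j}\le\sqrt{\log n_0}+jb/2$. Letting $j\to\infty$ yields $\lambda\le b^2/2$, a contradiction.

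\emph{A matching protocol.} Take $\alpha=\alpha_b$ with $b=\sqrt{2\log\kappa}$, and $\gamma_k=\int_k^{k+1}\alpha$, so that $S_k=S(k)$. The seeds are almost surely distinct. At time $m$ each agent sees its own seed return around the cycle, and so learns $m$. At time $k\ge m$ it knows all the potentials and $Z_1,\dots,Z_{k-m}$.

Let $\mathcal{F}_j$ be generated by $Z_1,\dots,Z_j$. Set $M_k=0$ for $k<m$, and
\[
M_k=-(I-P)\,\E\big[X_k-\gamma_k\nabla U_v(X_k)\,\big|\,\mathcal{F}_{k-m}\big]\qquad\text{for }k\ge m .
\]
This defines a protocol. For $k\ge m$ we have $\E[\check X_{k+1}\mid\mathcal{F}_{k-m}]=0$, so $mD_{k+1}$ is at most the expected conditional total variance of $X_{k+1}$.

Given $\mathcal{F}_{k-m}$, the state $X_{k-m}$ and all $M_j$ with $j\le k$ are constants. The map $x\mapsto x-\gamma_j\nabla U_v(x)$ is $(1+\ell\gamma_j)$-Lipschitz. So step $j$ multiplies the conditional variance by at most $e^{2\ell\gamma_j}$ and adds $2\sigma md\gamma_j$. With $R_k=S_k-S_{\max\{k-m-1,0\}}$, we obtain
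\begin{equation}\label{eq:R}
D_k\le2\sigma dR_ke^{2\ell R_k}\qquad\text{for }k>m .
\end{equation}

Fix $\delta>0$. For $k<m$, the bound $\|x-\gamma\nabla u_i(x)\|\le(1+\ell\gamma)\|x\|+L\gamma$ and Young's inequality give
\[
\E\|X^{(i)}_{k+1}\|^2\le e^{(2\ell+\delta)\gamma_k}\E\|X^{(i)}_k\|^2+C\gamma_k .
\]
Together with~\eqref{eq:R}, this shows that $\sqrt{D_k}\le Ce^{(\ell+\delta)R_k}$ for every $k$. By Lemma~\ref{lem:couple},
\begin{equation}\label{eq:sum}
W_2(\nu_N,\pi)\le Ce^{-\mu S_N}+C\sum_{k<N}\gamma_k\big(\sqrt{D_k}+\sqrt{\gamma_k}\big)e^{-\mu(S_N-S_k)} .
\end{equation}

Define $s$ by $m\alpha(s)=1/\log m$, and suppose that
\begin{equation}\label{eq:Ncond}
N\ge2s,\qquad\mu S_N\ge(\mu+\ell+2\delta)S_m .
\end{equation}
Let $K=\max\{4,16(\ell+\delta)/\mu\}$. For large $m$ we have $s>Km$. Since $(t+t_*)\alpha(t)$ increases, every $k>Km$ satisfies
\[
R_k\le2m\alpha(k/2)\le8m\alpha(2k)\le\frac8K(S_{2k}-S_k).
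\]
Split the sum in~\eqref{eq:sum} into three ranges, and let $m\to\infty$.
\begin{itemize}
\item The terms with $k\le Km$ total at most $CS(Km)e^{(\mu+\ell+\delta)S(Km)-\mu S_N}$. This tends to zero, because $S(Km)\sim S_m$.
\item For $Km<k\le s$ we have $(\ell+\delta)R_k\le\mu(S_N-S_k)/2$. These terms total at most $Ce^{-\mu(S(2s)-S(s))/2}$. This tends to zero, because $s\alpha(2s)\to\infty$.
\item For $k>s$ we have $R_k\le8/\log m$. By~\eqref{eq:R}, these terms total $O((\log m)^{-1/2})$, and also $D_N=O(1/\log m)$.
\end{itemize}
So for large $m$ the total error is at most $\epsilon$ at every $N$ satisfying~\eqref{eq:Ncond}. Now $\log(2s/m)=(b+o(1))\sqrt{\log m}$, and~\eqref{eq:invert} handles the second condition. Hence
\[
\limsup_{m\to\infty}\frac{\log(N(m)/m)}{\sqrt{\log m}}\le\max\Big\{b,\ \frac{2\log(\kappa+2\delta/\mu)}{b}\Big\}.
\]
The protocol does not depend on $\delta$, and the right side tends to $\sqrt{2\log\kappa}$ as $\delta\to0$.
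\end{proof}

The matching protocol transmits entire potentials. Its only purpose is to show that the constant is sharp.

\section{Conclusion}
For smooth nonconvex local potentials with a strongly convex sum, we found the best dependence on the network, at fixed accuracy, that a predetermined network-independent step-size can give in decentralized Langevin dynamics. The exponential factor in~\cite{K} can be replaced by $\chi^{\kappa+o(1)}$ for the original schedule, and by $\chi\exp((1+o(1))\sqrt{8\log\kappa\log\chi})$ for the best one. On cycles, general zero-sum communication replaces $\chi$ by the length of the cycle and $8$ by $2$, but an overhead of the same form remains. The lower bounds do not cover restarts, projections, or steps chosen from observed data. Whether the same constants hold in dimension one is left open.

\end{document}
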